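\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Information Contraction under Interactive\\ $(\varepsilon,\delta)$-Differentially Private Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong data-processing inequalities (SDPI) measure how much of the distinguishability of two distributions survives privatization. Nuradha, George, and Hirche proved a non-linear SDPI for the hockey-stick divergence under a single $(\varepsilon,\delta)$-locally differentially private mechanism. We extend it to $n$ users who hold independent samples and may interact without restriction. For every pair of full-support distributions on a finite alphabet and all $\varepsilon,\delta>0$, we determine the largest output divergence within a factor $1+O(\sqrt{\log n/n})$, uniformly over all thresholds. Where this divergence tends to one, we find the exact exponent, and three rounds suffice to approach it. We also show that a second round can strictly improve the Chernoff exponent even when $\delta=0$.
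\end{abstract}

\section{Introduction}

Data used for inference often belong to people who do not trust the analyst. Local differential privacy (LDP) protects them by having each person randomize their own record~\cite{DMNS,KLNRS}. The statistical cost of this protection is governed by the contraction of divergences under private mechanisms~\cite{DJW,KOV}.

The hockey-stick divergence $E_\gamma$ is central here, since it characterizes both LDP~\cite{AAC} and the Bayes error of binary testing. Its contraction for $\delta=0$ was studied in~\cite{ZA,ZADC}. Nuradha, George, and Hirche~\cite{NGH} then proved a non-linear SDPI for all $\delta$, which we recall as Proposition~\ref{prop:NGH}. Related work treats quantum channels~\cite{NGHq}, restricted input distributions~\cite{GSOS}, optimal mechanisms for a given pair when $\delta=0$~\cite{GNCI}, and finite-sample testing~\cite{PAJL,BVE}.

The inequality of~\cite{NGH} concerns one user. A statistical task involves many users, who may respond to each other and speak repeatedly. Such a protocol can be regarded as one mechanism acting on the whole dataset, but for $n\ge1/\delta$ that mechanism need not be $(\varepsilon',\delta')$-LDP for any $\delta'<1$: a uniformly chosen user may publish their record. The inequality then gives nothing beyond data processing. Composition theorems apply if each user is private against every querying strategy~\cite{Lyu}, which is a stronger requirement than the standard one of~\cite{JMNR}. Under the standard requirement, the lower bounds of~\cite{JMNR,DR} hold up to constant factors in the sample size, and at that precision \cite{JMNR} finds a non-interactive test to be optimal.

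In this work, we obtain the $n$-user inequality with its sharp constant. In Section~\ref{sec:hs}, we prove that the largest output divergence equals
\[
\Big[\kappa\big(\tfrac1n\log\gamma\big)+O\big(\sqrt{\log n/n}\big)\Big]E_\gamma(P^n\|Q^n)
\]
uniformly in $\gamma\ge1$, where $\kappa$ is a single-letter function that decreases from $1$ to $\delta$ (Theorem~\ref{thm:sdpi}). In Section~\ref{sec:exp}, we find the exact exponent with which this divergence approaches one (Theorem~\ref{thm:exp}), and we show that interaction can improve the exponent even for $\delta=0$ (Proposition~\ref{prop:pure}). To our knowledge these three results are new. For simple hypothesis testing, they address the question in~\cite{NGH} of how $\delta$ affects statistical performance.

\section{Preliminaries and Notation}

Logarithms are natural. The set of distributions on a finite alphabet $\cX$ is $\cP(\cX)$. We write $R^n$ for the $n$-fold product of $R$, and $\ip{R}{a}=\sum_xR(x)a(x)$. A channel $A$ has output law $A(x)$ on input $x$ and $A(R)$ on an input drawn from $R$. The Kullback--Leibler (KL) divergence is $D(\cdot\|\cdot)$, and for $\gamma\ge1$
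\begin{align}
E_\gamma(P\|Q)&\coloneqq\sup_{\cB}\{P(\cB)-\gamma Q(\cB)\}\nonumber\\
&=1-\int\min\{dP,\gamma\,dQ\}.\label{eq:hs}
\end{align}
A \emph{flagged mixture} of channels picks one of them at random, independently of the input, and reports both the choice and the output. Output $E_\gamma$ and KL divergences are linear under flagged mixtures.

\begin{definition}[Interactive LDP~\cite{JMNR}]\label{def:ldp}
In a protocol $\Pi$, user $i\in\{1,\dots,n\}$ holds $x_i\in\cX$. At each of finitely many steps, the transcript so far determines a speaker. The speaker appends a message, in a standard Borel space, whose law depends only on that transcript and the speaker's input. Let $\Pi(\bx)$ be the law of the final transcript $Z$. The protocol is $(\varepsilon,\delta)$-LDP if $E_{e^\varepsilon}(\Pi(\bx)\|\Pi(\bx'))\le\delta$ whenever $\bx,\bx'\in\cX^n$ differ in one coordinate.
\end{definition}

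A message that ignores the input serves as a public coin. A \emph{round} is a batch of reports that users can send simultaneously. For $n=1$ we recover the usual LDP mechanisms.

Unless stated otherwise, $P\ne Q$ have full support, $\varepsilon>0$, $\delta\in(0,1]$, and $K\coloneqq e^\varepsilon$. The letter $C$ denotes positive constants that depend only on $P,Q,\varepsilon,\delta$ and may change between occurrences. We study
\begin{equation}
F_n(\gamma)\coloneqq\sup_{\Pi\ (\varepsilon,\delta)\text{-LDP}}E_\gamma\big(\Pi(P^n)\|\Pi(Q^n)\big).
\end{equation}
Infinitely many steps would not increase $F_n$, because $E_\gamma$ of a transcript is the limit of $E_\gamma$ of its prefixes.

\subsection{Previous results}

\begin{proposition}[Theorem 1 of~\cite{NGH}]\label{prop:NGH}
With $t=E_\gamma(P\|Q)$,
\[
F_1(\gamma)\le\max\Big\{\frac{(K-1+2\delta)t-(\gamma-1)(1-\delta)}{K+1},\,\delta t\Big\}.
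\]
\end{proposition}

The \emph{quaternary mechanism} on a bit is the flagged mixture of the identity, with weight $\delta$, and randomized response, which keeps the bit with probability $K/(K+1)$. Every $(\varepsilon,\delta)$-LDP mechanism on a bit is a post-processing of it~\cite{KOV}. It also shows that the one-user bound cannot be lowered.

\begin{corollary}
Proposition~\ref{prop:NGH} holds with equality for all $P,Q,\gamma$.
\end{corollary}
\begin{proof}
Apply the quaternary mechanism to the indicator of $\{P>\gamma Q\}$. Its two outputs that report a one contribute
\[
\delta t+(1-\delta)\frac{((K-1)t-(\gamma-1))_+}{K+1}
\]
to $E_\gamma$, and this equals the stated maximum.
\end{proof}

We use the well-known product structure of transcripts, which was applied to privacy in~\cite{KOVmp,DR,JMNR}. There are a measure $\mu$ and nonzero vectors $a_i=a_i^z\in[0,\infty)^{\cX}$ such that
\begin{equation}\label{eq:prod}
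\frac{d\Pi(\bx)}{d\mu}(z)=\prod_{i=1}^na_i(x_i).
\end{equation}
To see this, dominate each message kernel by its average over $\cX$ and group the densities by speaker. Thus $\Pi(R^n)$ has density $\prod_i\ip{R}{a_i}$. Under $R^n$, the inputs $X_i$ are independent given $Z$, with laws proportional to $R\,a_i$. In this notation, privacy says that for all $\bx$, $i$, and $x'\in\cX$,
\begin{equation}\label{eq:priv}
\int\big(a_i(x_i)-Ka_i(x')\big)_+\prod_{j\ne i}a_j(x_j)\,d\mu\le\delta.
\end{equation}

We also use Hoeffding's lemma and inequality~\cite{Hoef}, and the method of types~\cite[Ch.~11]{CT}. There are at most $(n+1)^{|\cX|}$ types (empirical distributions). Under $R^n$, a type $T$ has probability between $(n+1)^{-|\cX|}e^{-nD(T\|R)}$ and $e^{-nD(T\|R)}$.

\section{Contraction of Hockey-Stick Divergences under Interaction}\label{sec:hs}

In this section, we express $F_n$ through the one-user quantity
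\[
\sD(s)\coloneqq\sup_{A\ (\varepsilon,s)\text{-LDP}}D(A(P)\|A(Q)),\qquad s\in[0,1].
\]
This function is nondecreasing, and flagged mixtures show that it is concave. Moreover, $\sD(1)=D(P\|Q)$.

First, we extract a one-user channel from any event of the transcript. Conditioning on an event before single-letterizing is a known route to strong converses~\cite{TW}. Here we must also keep $\varepsilon$ unchanged and track how disjoint events share $\delta$.

\begin{lemma}\label{lem:single}
Let $\Pi$ be $(\varepsilon,\delta)$-LDP and let $R$ have full support. Let $\cB_j$ be disjoint events with $\theta_j=\Pi(R^n)(\cB_j)>0$. There are channels $A_j$ such that, for all $x,x'$,
\begin{equation}\label{eq:share}
\sum_j\theta_jE_K(A_j(x)\|A_j(x'))\le\delta,
\end{equation}
and, for every full-support $V\in\cP(\cX)$,
\begin{multline}\label{eq:single}
\frac1n\EE_{\Pi(R^n)}\Big[\log\frac{d\Pi(R^n)}{d\Pi(V^n)}\,\Big|\,\cB_j\Big]\\
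\le D(A_j(R)\|A_j(V))+c_{R,V}\sqrt{\frac{\log(1/\theta_j)}{n}},
\end{multline}
where $c_{R,V}=\frac{K+1}{K-1}\cdot\frac{\varepsilon+D(R\|V)}{\sqrt2\,\min_xR(x)}$.
\end{lemma}
\begin{proof}
Fix one event $\cB$, of probability $\theta$. For each $x$, consider the measure on pairs $(i,z)$ with density
\begin{equation}\label{eq:dens}
\frac{1_{\cB}(z)}{n\theta}\,a_i(x)\prod_{l\ne i}\ip{R}{a_l}.
\end{equation}
By Bayes' rule its mass is $m(x)=\EE[T(x)\mid\cB]/R(x)$, where $T$ is the type of the inputs under $R^n$. In particular, $\ip{R}{m}=1$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
\[
\pm\lambda\,\EE[T(x)-R(x)\mid\cB]\le\log(1/\theta)+\lambda^2/(8n).
\]
Optimizing over $\lambda$ yields
\[
|m(x)-1|\le\zeta\coloneqq\frac{\sqrt{\log(1/\theta)/(2n)}}{\min_xR(x)}.
\]
Put $M=1+\zeta(K+1)/(K-1)$. Define $A(x)$ by dividing~\eqref{eq:dens} by $M$ and giving the remaining mass $(M-m(x))/M$ to a new output $\perp$. Since
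\[
\frac{2\zeta}{K-1}\le M-m(x)\le\frac{2K\zeta}{K-1},
\]
the probability of $\perp$ varies with $x$ by a factor of at most $K$. So $\perp$ contributes nothing to $E_K$, and $\theta E_K(A(x)\|A(x'))$ is at most
\[
\frac1n\sum_i\int_{\cB}\big(a_i(x)-Ka_i(x')\big)_+\prod_{l\ne i}\ip{R}{a_l}\,d\mu.
\]
Summing over the disjoint events, and averaging~\eqref{eq:priv} over the other users' inputs, proves~\eqref{eq:share}.

The likelihood ratio of $A(R)$ to $A(V)$ is $\ip{R}{a_i}/\ip{V}{a_i}$ at $(i,z)$ and is at least $1/K$ at $\perp$. Writing $\bar L$ for the left side of~\eqref{eq:single}, we obtain
\[
M\,D(A(R)\|A(V))\ge\bar L-(M-1)\varepsilon.
\]
Together with $D(A(R)\|A(V))\le D(R\|V)$, this gives~\eqref{eq:single}.
\end{proof}

For a given protocol, write $L=\log\frac{d\Pi(P^n)}{d\Pi(Q^n)}$.

\begin{proposition}[Finite-sample bound]\label{prop:finite}
Let $\Pi$ be $(\varepsilon,\delta)$-LDP and let $y=E_\gamma(\Pi(P^n)\|\Pi(Q^n))>0$. Then
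\[
\frac{\log\gamma}{n}\le\sD\Big(\min\Big\{1,\frac\delta y\Big\}\Big)+c_{P,Q}\sqrt{\frac{\log(1/y)}{n}}.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:single} with $R=P$, $V=Q$, and the event $\{L>\log\gamma\}$, whose probability is at least $y$.
\end{proof}

This bound suffices when the input divergence is close to one. When that divergence is small, we need a relative bound, for which we prepare two lemmas.

Let $u=\log(P/Q)$, which is not constant. Put $\omega=\max u-\min u$, and let $g$ be the smallest positive difference between values of $u$. For each $x$, fix $\sigma(x)$ with $u(\sigma(x))\ne u(x)$. Let $R_s\in\cP(\cX)$ be proportional to $Qe^{su}$, so that $R_0=Q$ and $R_1=P$. For a nonzero vector $a\ge0$, let $\pi_s\in\cP(\cX)$ be proportional to $R_s\,a$, and set
\[
\ell(a)=\log\frac{\ip{P}{a}}{\ip{Q}{a}},\qquad
\phi_a(x)=\min\Big\{1,\frac{Ka(\sigma(x))}{a(x)}\Big\},
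\]
with $\phi_a(x)=1$ if $a(x)=0$. Then $L=\sum_i\ell(a_i)$, and~\eqref{eq:priv} gives
\begin{equation}\label{eq:phi}
\EE_{\Pi(\bx)}[1-\phi_{a_i}(x_i)]\le\delta\quad\text{for all }\bx,i.
\end{equation}
The next lemma says that reports which lose little of the likelihood ratio must nearly exclude some input.

\begin{lemma}\label{lem:gap}
There is $C_1=C_1(P,Q,\varepsilon)>0$ such that, for every nonzero $a\ge0$ and every $\alpha\ge1$,
\[
\ip{\pi_\alpha}{\phi_a}\le C_1\big(\ip{\pi_\alpha}{u}-\ell(a)\big).
\]
\end{lemma}
\begin{proof}
Let $\Lambda(s)=\log\sum_xQ(x)a(x)e^{su(x)}$. Then $\ell(a)=\Lambda(1)-\Lambda(0)$, $\Lambda'(s)=\ip{\pi_s}{u}$, and $\Lambda''(s)$ is the variance
\[
\Lambda''(s)=\tfrac12\sum_{x,x'}\pi_s(x)\pi_s(x')(u(x)-u(x'))^2.
\]
Therefore
\[
\Gamma\coloneqq\ip{\pi_\alpha}{u}-\ell(a)=\int_0^\alpha\min\{s,1\}\Lambda''(s)\,ds.
\]
For $s,s'\in[0,1]$ we have $\pi_s\le e^\omega\pi_{s'}$, so $\Lambda''(s)\le e^{2\omega}\Lambda''(s')$. It follows that
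\begin{equation}\label{eq:var}
\Lambda''(0)+\int_0^\alpha\Lambda''(s)\,ds\le4e^{2\omega}\Gamma.
\end{equation}
Next, $\frac{d}{ds}\pi_s(x)=\sum_{x'}\pi_s(x)\pi_s(x')(u(x)-u(x'))$, which gives
\[
\|\pi_\alpha-\pi_0\|_1\le\frac2g\int_0^\alpha\Lambda''(s)\,ds.
\]
Finally, with $q=\min_xQ(x)$,
\[
\pi_0(x)\phi_a(x)\le\frac Kq\min\{\pi_0(x),\pi_0(\sigma(x))\}\le\frac{2K}{qg^2}\Lambda''(0).
\]
The last step keeps only the terms $x$ and $\sigma(x)$ of the variance, whose squared deviations from the mean sum to at least $g^2/2$. Since $\ip{\pi_\alpha}{\phi_a}\le\ip{\pi_0}{\phi_a}+\|\pi_\alpha-\pi_0\|_1$, the claim follows from~\eqref{eq:var}.
\end{proof}

For $r\in\mathbb R$, let $\Delta(r)$ be the least $s\in[\delta,1]$ with $\sD(s)\ge r$, and let $\Delta(r)=1$ if there is none. Define
\begin{equation}
\kappa(r)\coloneqq\delta/\Delta(r)\in[\delta,1].
\end{equation}

\begin{corollary}\label{cor:lip}
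The function $\kappa$ is well defined and Lipschitz. It equals $1$ for $r\le\sD(\delta)$, equals $\delta$ for $r\ge\sD(1)$, and decreases strictly in between.
\end{corollary}
\begin{proof}
Let $A$ be $(\varepsilon,s)$-LDP. Average Lemma~\ref{lem:gap} with $\alpha=1$ over the output law $A(P)$. By~\eqref{eq:phi} for one user,
\[
1-s\le C_1\big(D(P\|Q)-D(A(P)\|A(Q))\big).
\]
Hence $\sD(1)-\sD(s)\ge(1-s)/C_1$. By concavity, every chord of $\sD$ has slope at least $1/C_1$. Being concave and nondecreasing, $\sD$ is continuous on $[\delta,1]$, so it has a $C_1$-Lipschitz inverse there.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $n\ge C$, let $t=E_\gamma(P^n\|Q^n)>0$, and let $\nu=(P^n-\gamma Q^n)_+/t$. There is $\alpha\ge1$ such that
\[
\nu\le n^CR_\alpha^n,\qquad n\ip{R_\alpha}{u}\le\max\{n\sD(1),\log\gamma\}.
\]
\end{lemma}
\begin{proof}
Let $U=\sum_iu(x_i)$, and let $u^*=u(x^*)$ be the maximum of $u$. Since $t>0$, we have $\log\gamma<nu^*$. Put
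\[
v=\max\{n\sD(1),\min\{\log\gamma,nu^*-1\}\}.
\]
Then $\log\gamma\le v+1$. Also $v\le nu^*-1$ for large $n$, because $\sD(1)<u^*$. On $[1,\infty)$ the mean $\ip{R_s}{u}$ increases continuously from $\sD(1)$, and $u^*-\ip{R_s}{u}\le Ce^{-gs}$. Hence $n\ip{R_\alpha}{u}=v$ for some $1\le\alpha\le C\log n$.

We build a type $T$ close to $R_\alpha$, writing $U_T=n\ip{T}{u}$. Round each $nR_\alpha(x)$ with $x\ne x^*$ down and give the remaining counts to $x^*$, so that $v\le U_T\le v+C$. While $U_T<\min\{\log\gamma+1,nu^*\}$, move one count from a symbol with $u<u^*$ to $x^*$. At most $2/g+1$ moves occur. At the end, $U_T\le v+C$, $T\le R_\alpha$ outside $x^*$, and $T(x^*)\le R_\alpha(x^*)+C/n$. As $R_\alpha(x^*)\ge Q(x^*)$, we get $D(T\|R_\alpha)\le C/n$. So $T$ has probability at least $n^{-C}$ under $R_\alpha^n$.

The density of $\nu$ with respect to $R_\alpha^n$ is $f(U)/\EE_{R_\alpha^n}f(U)$, where
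\[
f(U)=e^{(1-\alpha)U}(1-\gamma e^{-U})_+.
\]
Consider a dataset with $f(U)>0$. The second factor is at most twice its value at $U_T$, since either $U_T\ge\log\gamma+1$ or $U_T=nu^*$. The first factor is constant if $\alpha=1$. If $\alpha>1$, then $U>\log\gamma\ge v\ge U_T-C$, so the first factor is at most $e^{C\alpha}\le n^C$ times its value at $U_T$. Thus $f(U)\le n^Cf(U_T)$, while $\EE_{R_\alpha^n}f(U)\ge n^{-C}f(U_T)$.
\end{proof}

\begin{theorem}[Non-Linear SDPI under Interaction]\label{thm:sdpi}
There is $C=C(P,Q,\varepsilon,\delta)$ such that, for all $n\ge2$ and all $\gamma\ge1$, with $t=E_\gamma(P^n\|Q^n)$,
\begin{equation}
\Big|F_n(\gamma)-\kappa\Big(\frac{\log\gamma}{n}\Big)\,t\Big|\le C\sqrt{\frac{\log n}{n}}\;t.
\end{equation}
\end{theorem}
\begin{proof}
Put $r=\frac1n\log\gamma$ and $\xi=\sqrt{\log n/n}$. Both $F_n(\gamma)$ and $\kappa(r)t$ lie in $[0,t]$, so we may assume that $t>0$ and $n$ is large. We first note that any channel $A$ with $D(A(P)\|A(Q))\ge r+(\omega+1)\xi$ satisfies
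\begin{equation}\label{eq:lln}
E_\gamma\big(A(P)^n\|A(Q)^n\big)\ge1-2/n.
\end{equation}
Indeed, its log-likelihood ratio lies in $[\min u,\max u]$. By Hoeffding's inequality, the sum $L'$ of $n$ copies exceeds $\log\gamma+n\xi\ge\log(\gamma n)$ with probability at least $1-n^{-2}$ under $A(P)^n$. The left side of~\eqref{eq:lln} is $\EE(1-\gamma e^{-L'})_+$, so the claim follows.

For the upper bound, fix an $(\varepsilon,\delta)$-LDP protocol $\Pi$ with output divergence $y$.

\emph{Case 1: $r\le\sD(1)-(\omega+1)\xi$.} Applying~\eqref{eq:lln} to the identity gives $t\ge1-2/n$. If $y>\delta$, Proposition~\ref{prop:finite} gives $\sD(\delta/y)\ge r-C\xi$, and hence $y\le\kappa(r-C\xi)$. The same bound is trivial if $y\le\delta$. By Corollary~\ref{cor:lip}, $y\le(\kappa(r)+C\xi)t$.

\emph{Case 2: $r>\sD(1)-(\omega+1)\xi$.} Take $\nu$ and $\alpha$ from Lemma~\ref{lem:tilt}, so that $n\ip{R_\alpha}{u}\le\log\gamma+Cn\xi$. With $\cB=\{L>\log\gamma\}$,
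\begin{equation}\label{eq:nu}
y=\sum_{\bx}(P^n-\gamma Q^n)(\bx)\,\Pi(\bx)(\cB)\le t\,\Pi(\nu)(\cB).
\end{equation}
Let $U=\sum_iu(X_i)$ and $\Phi=\sum_i\phi_{a_i}(X_i)$. Under $R_\alpha^n$ and given $Z$, the variable $\Phi-C_1U$ is a sum of independent terms of range at most $1+C_1\omega$. By Lemma~\ref{lem:gap}, its conditional mean is at most $-C_1L$. Apply Hoeffding's inequality conditionally to this sum, and unconditionally to $U$. For any fixed $p$ and a suitable $C'$, the inequalities
\[
\Phi\le C_1(U-L)+C'n\xi,\qquad U\le\log\gamma+C'n\xi
\]
both hold with probability at least $1-n^{-p}$. Since $\nu\le n^CR_\alpha^n$, we can choose $p$ so that they hold with probability at least $1-1/n$ when the inputs are drawn from $\nu$. On $\cB$, they imply $1-\Phi/n\ge1-C\xi$.

By~\eqref{eq:phi}, the nonnegative variable $1-\Phi/n$ has mean at most $\delta$ for every dataset, and hence under $\nu$. Markov's inequality gives
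\[
\Pi(\nu)(\cB)\le\frac{\delta}{1-C\xi}+\frac1n.
\]
With~\eqref{eq:nu} and $\kappa\ge\delta$, we again get $y\le(\kappa(r)+C\xi)t$.

For the lower bound, put $r'=r+(\omega+2)\xi$. If $r'\ge\sD(1)$, let $A$ be the identity. Otherwise, choose an $(\varepsilon,\Delta(r'))$-LDP mechanism $A$ with $D(A(P)\|A(Q))\ge r'-\xi$. A public coin tells all users to apply $A$ with probability $\kappa(r')=\delta/\Delta(r')$, and to remain silent otherwise. This protocol is $(\varepsilon,\delta)$-LDP. Its output divergence is $\kappa(r')t$ in the first case. In the second it is at least $\kappa(r')(1-2/n)$, by~\eqref{eq:lln}. By Corollary~\ref{cor:lip}, both are at least $(\kappa(r)-C\xi)t$.
\end{proof}

\begin{remark}[Achievability of SDPI]
Since $\kappa\ge\delta$, Theorem~\ref{thm:sdpi} determines $F_n(\gamma)$ within a factor $1+O(\sqrt{\log n/n})$, even when $t$ is exponentially small. The matching protocol spends the whole of $\delta$ on one public event, as is done for coding under an expected power constraint~\cite{TFT}. Definition~\ref{def:ldp} permits such correlated disclosure. Under stricter definitions the upper bound remains valid but need not be attained.
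\end{remark}

\begin{remark}[Binary inputs]
For $|\cX|=2$, optimality of the quaternary mechanism gives $\sD(s)=s\sD(1)+(1-s)\sD(0)$, where $\sD(0)$ is the KL divergence after randomized response. For $r\ge\sD(\delta)$ we obtain
\[
\kappa(r)=\max\Big\{\delta\,\frac{\sD(1)-\sD(0)}{r-\sD(0)},\ \delta\Big\}.
\]
Thus the branch $\delta t$ of Proposition~\ref{prop:NGH} persists for many users, while its other branch is replaced by a hyperbola in $r$.
\end{remark}

\begin{remark}[Comparison]
For large $n$, Proposition~\ref{prop:NGH} applied to the whole protocol gives only the factor $1$. Theorem~\ref{thm:sdpi} is strictly stronger for every $r>\sD(\delta)$. Summing divergences over users, in the manner of~\cite{DR,JMNR}, gives $\EE_{\Pi(P^n)}L\le n\sD(\delta)$, and Markov's inequality then gives the asymptotic factor $\sD(\delta)/r$ for $\sD(\delta)<r<\sD(1)$. This too is strictly larger than $\kappa(r)$, because $\sD$ is concave and $\sD(0)>0$.
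\end{remark}

\section{Exact Error Exponents}\label{sec:exp}

In this section, we refine Theorem~\ref{thm:sdpi} where $\kappa=1$. By~\eqref{eq:hs}, $1-F_n(\gamma)$ is the least value of the type-I error plus $\gamma$ times the type-II error over all private protocols and tests.

Fix $r\ge0$. Call $(\theta,A_1,A_2)$ \emph{admissible} if the flagged mixture of the channels $A_1,A_2$ with weights $\theta,1-\theta$ is $(\varepsilon,\delta)$-LDP. For $R\in\cP(\cX)$, define
\begin{align*}
G(R,A)&\coloneqq\max\big\{D(A(R)\|A(P)),\\
&\hspace{17mm}D(A(R)\|A(Q))-r\big\},\\
\cG(R)&\coloneqq\sup_{(\theta,A_1,A_2)\text{ admissible}}\ \min_{j=1,2}G(R,A_j).
\end{align*}
The functions $G(\cdot,A)$ are equicontinuous over all channels $A$. Indeed, $dA(R)/dA(P)$ is bounded by $1/\min_xP(x)$ and is Lipschitz in $R$ with the same constant, while $v\log v$ is uniformly continuous on bounded intervals. The same holds for $Q$. In particular, $\cG$ is continuous. Finite output alphabets suffice in the supremum, since quantization preserves admissibility and approximates both KL divergences.

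\begin{theorem}[Exact Exponent]\label{thm:exp}
For every $r\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\big(1-F_n(e^{nr})\big)=\cE(r)\coloneqq\min_{R\in\cP(\cX)}\cG(R).
\]
Three-round protocols come arbitrarily close to this exponent. It is positive if and only if $r<\sD(\delta)$.
\end{theorem}

Our protocol chooses an experiment from a preliminary estimate, following Chernoff~\cite{Cher}. It then falls back on a rarely used extra stage, as do the almost-fixed-length tests of~\cite{LJ}. Here the extra stage must be rare for every dataset, so that $\delta$ can pay for it.

\begin{proof}
\emph{Converse.} Fix a full-support $R$ and $h>\cG(R)$. Put $H=\max\{D(R\|P),D(R\|Q)\}$, and choose $\eta\in(0,1/3)$ with $h-2\eta H>\cG(R)$. For a private protocol $\Pi$ and $V\in\{P,Q\}$, let $L_V=\frac1n\log\frac{d\Pi(R^n)}{d\Pi(V^n)}$. Partition the transcripts into
\[
\cB_1=\{L_P\ge h\},\qquad\cB_2=\{L_Q-r\ge h\}\setminus\cB_1,
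\]
and the remainder $\cB_0$. Let $\theta_j=\Pi(R^n)(\cB_j)$. By~\eqref{eq:hs},
\begin{multline}\label{eq:change}
1-E_{e^{nr}}(\Pi(P^n)\|\Pi(Q^n))\\
=\EE_{\Pi(R^n)}e^{-n\max\{L_P,L_Q-r\}}\ge\theta_0e^{-nh}.
\end{multline}

Suppose $\theta_0\le\eta$. Keep those $j\in\{1,2\}$ with $\theta_j>\eta$. Their total probability is $\Theta\ge1-2\eta$. Lemma~\ref{lem:single} gives channels $A_j$ satisfying~\eqref{eq:share} and $G(R,A_j)\ge h-o(1)$, uniformly in $\Pi$. Let $A_j'$ be the flagged mixture of $A_j$, with weight $\Theta$, and a constant channel. With weights $\theta_j/\Theta$, the channels $A_j'$ form an admissible triple; if only one index is kept, we use its channel twice. Passing from $A_j$ to $A_j'$ lowers each KL divergence by at most $2\eta H$. Hence $\cG(R)\ge h-2\eta H-o(1)$, which fails for large $n$.

So $\theta_0>\eta$ for all large $n$ and all $\Pi$. By~\eqref{eq:change}, the upper limit of the exponent is at most $h$. Let $h\downarrow\cG(R)$, and minimize over $R$ using continuity.

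\emph{Protocol.} Write $\cE=\cE(r)$ and fix $\eta\in(0,1/2)$. By equicontinuity and compactness, there is a finite list of admissible triples with finite outputs such that each $R$ can be assigned a listed triple with $\min_jG(R,A_j)\ge\cE-\eta$. Delete outputs that never occur. Choose $\zeta>0$ so that, for each listed channel $A$, moving $T$ by at most $\zeta$ in $\ell_1$ changes $D(T\|A(P))$ and $D(T\|A(Q))$ by at most $\eta$.

Let $W$ be randomized response on $\cX$, which outputs the input with probability $K/(K+|\cX|-1)$ and every other symbol with probability $1/(K+|\cX|-1)$. It is $(\varepsilon,0)$-LDP, and its matrix is invertible. The protocol is as follows.
\begin{enumerate}
\item A public, uniformly random set of $m=\lceil\eta n\rceil$ users apply $W$. Choose $\hat R\in\cP(\cX)$ so that $W(\hat R)$ is closest in $\ell_1$ to the type of their reports.
\item Let $(\theta,A_1,A_2)$ be the triple assigned to $\hat R$. A public coin selects $A=A_1$ with probability $\theta$, and $A=A_2$ otherwise. The other $n-m$ users apply $A$. Let $T$ be the type of their reports.
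\item If $\|T-A(\hat R)\|_1>\zeta$, all users publish their inputs.
\end{enumerate}

\emph{Privacy.} Condition on the random set. For a user inside it, the first two rounds are a post-processing of that user's $(\varepsilon,0)$-LDP report. For a user outside it, round 1 does not depend on their input, and round 2 is $(\varepsilon,\delta)$-LDP by admissibility. So the first two rounds are $(\varepsilon,(1-\eta)\delta)$-LDP.

Fix a dataset, of type $T_0$. Each of the following statements holds with probability $1-o(1)$, uniformly over datasets, by Chebyshev's inequality. The input types of both groups are within $o(1)$ of $T_0$. The two report types are then within $o(1)$ of $W(T_0)$ and $A(T_0)$. Since $W$ is invertible, $\hat R$ is within $o(1)$ of $T_0$.

Thus round 3 occurs with probability $o(1)$ for every dataset. Splitting any event according to whether round 3 occurs shows that the protocol is $(\varepsilon,(1-\eta)\delta+o(1))$-LDP. It is therefore $(\varepsilon,\delta)$-LDP for large $n$.

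\emph{Error.} If round 3 does not occur, decide $Q$ when $D(A(\hat R)\|A(P))\ge\cE-\eta$, and decide $P$ otherwise. In the latter case $D(A(\hat R)\|A(Q))\ge\cE+r-\eta$. Given round 1 and the coin, the reports of round 2 are independent with law $A(P)$ or $A(Q)$. By the choice of $\zeta$ and the method of types, these transcripts contribute to the weighted error at most a polynomial in $n$ times
\[
e^{-(n-m)(\cE-2\eta)}+e^{nr}e^{-(n-m)(\cE+r-2\eta)}.
\]
If round 3 occurs, decide $P$ exactly when $P^n(\bx)>e^{nr}Q^n(\bx)$. This contributes at most
\[
\sum_{\bx}\min\{P^n(\bx),e^{nr}Q^n(\bx)\}\le(n+1)^{|\cX|}e^{-n\cE},
\]
because $G(R,\mathrm{id})\ge\cG(R)\ge\cE$ for every $R$, by data processing. Letting $\eta\downarrow0$ proves achievability.

\emph{Positivity.} For $R\ne P$ we have $\cG(R)\ge D(W(R)\|W(P))>0$. Also $\cG(P)=(\sD(\delta)-r)_+$: taking $A_1=A_2$ gives one inequality, and linearity under flagged mixtures gives the other.
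\end{proof}

\begin{remark}
Let $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(1-p)$ with $p\in(1/2,1)$, and let $\delta<1$. Let $c$ and $c'$ be their Chernoff informations before and after randomized response. Taking both channels quaternary, convexity and symmetry place the minimum over $R$ at the uniform law, so $\cE(0)\ge\delta c+(1-\delta)c'$. Independent mechanisms achieve at most $-\log(\delta e^{-c}+(1-\delta)e^{-c'})$. As $p\to1$, the first exponent diverges and the second stays bounded.
\end{remark}

Theorem~\ref{thm:exp} lets the mechanism depend on $R$. We now show that adapting the mechanism to the reports can help even without any disclosure. Let $c^*$ be the largest Chernoff information
\[
c(A)\coloneqq-\min_{0\le s\le1}\log\int(dA(P))^s(dA(Q))^{1-s}
\]
of an $(\varepsilon,0)$-LDP mechanism. If every user speaks once through such a mechanism, the choice of mechanism acts as the input of one of two classical channels. Adaptive inputs do not increase the Chernoff exponent of classical channel discrimination~\cite{Hay}, so $c^*$ is the optimal exponent for those protocols.

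\begin{proposition}[A second round helps for $\delta=0$]\label{prop:pure}
There are $\varepsilon>0$, full-support $P,Q$ on $\{1,2,3\}$, and two-round $(\varepsilon,0)$-LDP protocols $\Pi_n$ such that
\[
\liminf_{n\to\infty}-\frac1n\log\big(1-E_1(\Pi_n(P^n)\|\Pi_n(Q^n))\big)>c^*.
\]
\end{proposition}
\begin{proof}
Let $P=(2\tau,1-3\tau,\tau)$ and $Q=(\tau,1-3\tau,2\tau)$ with $\tau>0$ small. We first find $c^*$ by the staircase decomposition of~\cite{KOV}. The likelihood vector of each output of an $(\varepsilon,0)$-LDP mechanism lies in a cube $[v,Kv]^3$. Splitting it among the vertices shows that the mechanism is a post-processing of one with likelihood vectors $w_S(1+(K-1)1_S)$, $S\subseteq\{1,2,3\}$. Normalization forces $w_{\{x\}}-w_{\{x\}^c}$ to be independent of $x$. The latter mechanism is therefore a flagged mixture of the following:
\begin{itemize}
\item a constant channel;
\item binary randomized response $A_j$ on $1\{x=j\}$, $j=1,2,3$;
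\item ternary randomized response $W$;
\item $W'(y|x)=(1+(K-1)1\{x\ne y\})/(2K+1)$.
\end{itemize}
The integral in $c(A)$ is linear under flagged mixtures, so one of these attains $c^*$.

By symmetry $c(A_1)=c(A_3)$, and $c(A_2)=0$. For distributions $p,q$ bounded away from zero, the Chernoff information is $(1+o(1))\frac18\sum_y(p_y-q_y)^2/q_y$ as $p-q\to0$. Hence, as $\tau\to0$ and uniformly in $K\in[3/2,3]$, the numbers $c(A_1),c(W),c(W')$ are asymptotic to $(K-1)^2\tau^2/8$ times
\[
\frac1K,\qquad\frac2{K+2},\qquad\frac2{K(2K+1)},
\]
respectively. The third is less than the first, and the first two cross at $K=2$. By continuity, we can choose $K=K_\tau\to2$ with $c(A_1)=c(W)=c^*$.

These two optimal mechanisms share a post-processing. Let $B=1$ if $W$ outputs $1$, and $B=0$ otherwise. The same channel from $x$ to $B$ is obtained from $A_1$ by keeping an output $1$ with probability $(K+1)/(K+2)$. Let $\bar A$ output both the report of $A_1$ and this bit. Then $\bar A$ is $(\varepsilon,0)$-LDP and $c(\bar A)=c^*$. For $A\in\{\bar A,W\}$, consider
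\[
J_A(T)=\max\{D(T\|A(P)),D(T\|A(Q))\}.
\]
This function is continuous and strictly convex. Its minimum is $c^*$, attained at the law proportional to $A(P)^sA(Q)^{1-s}$ that equalizes the two divergences~\cite[Sec.~11.9]{CT}. Let $b_A$ be the probability of $B=1$ under this minimizer. Let $\bar b$ be the average of the probabilities of $B=1$ under $P$ and $Q$.

The mechanism $A_1$ outputs $1$ with probability $m\pm h$, where $m\to1/3$ and $h\sim\tau/6$. Its equalizing probability $v$ satisfies
\[
\frac{v}{1-v}=\frac{\operatorname{artanh}(h/(1-m))}{\operatorname{artanh}(h/m)}.
\]
Thus $v=m+\frac{(2m-1)h^2}{3m(1-m)}+O(h^4)$, and
\[
b_{\bar A}-\bar b=\frac{K+1}{K+2}(v-m)\sim-\frac{\tau^2}{96}.
\]
The output laws of $W$ are $(\bar b\pm h',1-2\bar b,\bar b\mp h')$, where $\bar b\to1/4$ and $h'\sim\tau/8$. Here $s=1/2$ by symmetry, so
\[
b_W-\bar b=\frac{\sqrt{\bar b^2-h'^2}}{1-2\bar b+2\sqrt{\bar b^2-h'^2}}-\bar b\sim-\frac{\tau^2}{64}.
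\]
Fix $\tau$ small enough that $b_W<b_{\bar A}$, and fix $b$ strictly between them.

In round 1, every user publishes a bit $B$. If the fraction of ones is at least $b$, every user completes their bit to an output of $W$, by sampling from the conditional law given their input and bit. Otherwise, every user completes it to an output of $\bar A$. Each factor in~\eqref{eq:prod} is then a likelihood vector of $W$ or $\bar A$, so the protocol is $(\varepsilon,0)$-LDP. By~\eqref{eq:hs} and the method of types, its exponent is at least
\[
\min\Big\{\min_{T(B=1)\ge b}J_W(T),\ \min_{T(B=1)\le b}J_{\bar A}(T)\Big\}.
\]
Each inner minimum is over a compact set that excludes the unique minimizer, so both exceed $c^*$.
\end{proof}

\section{Conclusion}

We extended the non-linear SDPI of~\cite{NGH} from one mechanism to arbitrary interactive protocols on independent samples. For $\delta>0$, we obtained the asymptotically sharp contraction factor at every threshold and the exact error exponent. The results assume finite alphabets and full support, and the constant in Theorem~\ref{thm:sdpi} depends on the pair and on the privacy parameters. We have not determined the interactive exponent for $\delta=0$. Proposition~\ref{prop:pure} shows that it can exceed $c^*$, and Theorem~\ref{thm:exp} bounds it above by the limit of $\cE(0)$ as $\delta\downarrow0$.

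\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, 2011.
\bibitem{DJW} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. FOCS}, 2013.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{AAC} S. Asoodeh, M. Aliakbarpour, and F. P. Calmon, ``Local differential privacy is equivalent to contraction of $E_\gamma$-divergence,'' arXiv:2102.01258.
\bibitem{ZA} B. Zamanlooy and S. Asoodeh, ``Strong data processing inequalities for locally differentially private mechanisms,'' in \emph{Proc. ISIT}, 2023.
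\bibitem{ZADC} B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon, ``$E_\gamma$-mixing time,'' in \emph{Proc. ISIT}, 2024.
\bibitem{NGH} T. Nuradha, I. George, and C. Hirche, ``Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms,'' arXiv:2601.16845.
\bibitem{NGHq} T. Nuradha, I. George, and C. Hirche, ``Non-linear strong data-processing for quantum hockey-stick divergences,'' arXiv:2512.16778.
\bibitem{GSOS} L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, ``Contraction and statistical inference under privacy for uniformly bounded distributions,'' arXiv:2609.28297.
\bibitem{GNCI} E. Ghazi, J. Nasser, F. Calmon, and I. Issa, ``Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy,'' arXiv:2606.07443.
\bibitem{PAJL} A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh, ``Simple binary hypothesis testing under local differential privacy and communication constraints,'' arXiv:2301.03566.
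\bibitem{BVE} R. Bruno, A. Vandenbroucque, and A. R. Esposito, ``Finite-sample binary hypothesis testing via R\'enyi divergences: Strong converse and local privacy,'' arXiv:2609.27617.
\bibitem{Lyu} X. Lyu, ``Composition theorems for interactive differential privacy,'' arXiv:2207.09397.
\bibitem{JMNR} M. Joseph, J. Mao, S. Neel, and A. Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. FOCS}, 2019.
\bibitem{DR} J. Duchi and R. Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.
\bibitem{KOVmp} P. Kairouz, S. Oh, and P. Viswanath, ``Differentially private multi-party computation: Optimality of non-interactive randomized response,'' arXiv:1407.1546.
\bibitem{Hoef} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
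\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{TFT} L. V. Truong, S. L. Fong, and V. Y. F. Tan, ``On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Cher} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, 1959.
\bibitem{LJ} A. Lalitha and T. Javidi, ``Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test,'' in \emph{Proc. ISIT}, 2016.
\bibitem{Hay} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\end{thebibliography}

\end{document}
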